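# A Short Consistency Proof for Range-Based Maximal Information Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MICr statistic of Lazarsfeld, Johnson, and Adeniran is a variant of the Maximal Information Coefficient (MIC) designed for private release. Their main theorem states that MICr converges to the population value MIC\* when its grids have $O(n^\alpha)$ cells, $\alpha<1/2$. We give a self-contained proof of about one page. It uses the chain rule for mutual information, one application of Hoeffding's inequality, and the approximation of intervals by compact subintervals. The proof allows $o(n)$ cells and gives almost sure convergence. One of its lemmas also yields the sensitivity bound for MICr and the accuracy of both noisy versions.

## 1. Introduction

MIC (Reshef et al., 2011) scores the dependence between two variables by maximizing a normalized mutual information over grids. To release such a score under differential privacy, Lazarsfeld, Johnson, and Adeniran (2022), hereafter LJA, introduced MICr, whose grids are fixed before the data are seen. Their central result is that this restriction costs nothing in the limit: MICr is a consistent estimator of MIC\* (LJA, Theorem 4.2, stated in full as Theorem B.5).

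Their proof, the only one we know of, has several layers. It first treats an auxiliary statistic with infinitely many grids and then compares MICr to it. Both stages adapt arguments of Reshef et al. (2016) and a deviation theorem of Lazarsfeld and Johnson (2021). That theorem in turn builds a fine mass equipartition, controls the sample mass near every grid line, and applies separate Chernoff bounds to heavy and light cells.

We observe that these layers can be removed. With a budget of $B$ cells, only $e^{O(B)}$ sets are unions of cells of a MICr grid. A single union bound therefore makes the sample close to the population, in total variation, on all of these grids at once. Normalized mutual information has a modulus of continuity that does not depend on the grid, so the two maxima are close as well. What remains is to approximate one fixed grid, which involves no sampling.

The same modulus of continuity replaces LJA's case analysis for the sensitivity of MICr, and it controls the error of their mechanisms MICr-Lap and MICr-Geom. No proof below uses a result from the earlier papers on MIC.

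## 2. Preliminaries

### 2.1. Datasets, Grids, and Distributions

We identify a dataset of $n$ points in $\mathbb R^2$ with its empirical distribution, and we write $\log$ for $\log_2$. For $k,\ell\ge2$, a $k\times\ell$ *grid* $G=(P,Q)$ partitions the $y$-axis into intervals $P_1,\dots,P_k$ and the $x$-axis into intervals $Q_1,\dots,Q_\ell$. The boundary between two consecutive intervals is a *cut*. A distribution $\mu$ on the plane induces a distribution $\mu|_G$ on the cell indices $[k]\times[\ell]$.

For a distribution $p$ on $[k]\times[\ell]$, let $I(p)$ be the mutual information of its two coordinates, and let

$$I^\star(p)=\frac{I(p)}{\log\min\{k,\ell\}}\in[0,1].$$

Total variation distance is

$$d_{TV}(p,q)=\tfrac12\|p-q\|_1=\max_A\,\bigl(p(A)-q(A)\bigr)=1-\sum_z\min\{p(z),q(z)\}.$$

We use the following case of Hoeffding's inequality (1963). If $D_n$ consists of $n$ i.i.d. draws from $\Pi$, then for each measurable set $A$ and each $t>0$,

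$$\Pr\bigl(D_n(A)-\Pi(A)>t\bigr)\le e^{-2nt^2}.\tag{1}$$

### 2.2. The MIC\* and MICr Statistics

**Definition 2.1** (Reshef et al., 2016). $\mathrm{MIC}^*(\Pi)=\sup_G I^\star(\Pi|_G)$, where $G$ ranges over all grids.

Fix a rectangle $L=L_x\times L_y$, whose sides are compact intervals of positive length, and a constant $c>0$. Let $R_{J,m}$ be the partition of an interval $J$ into $m$ intervals of equal length, with any fixed convention at the cuts.

For $2\le k\le\ell$, the family $\mathcal R(k,\ell)$ consists of the grids $(P,R_{L_x,\ell})$ in which $P$ is obtained by keeping $k-1$ of the cuts of $R_{L_y,\lceil c\ell\rceil}$. Its *master grid* is $(R_{L_y,\lceil c\ell\rceil},R_{L_x,\ell})$. For $k>\ell$, the two axes exchange roles. Put

$$\mathcal F_B=\bigcup_{k\ell\le B}\mathcal R(k,\ell).$$

**Definition 2.2** (LJA). For a dataset or distribution $\mu$ on $L$,

$$\mathrm{MICr}(\mu,B)=\max_{G\in\mathcal F_B}I^\star(\mu|_G).$$

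We suppress $L$ and $c$ from the notation and take an empty maximum to be $0$. The maximum over a single family $\mathcal R(k,\ell)$ is called the $(k,\ell)$ *entry*.

### 2.3. Differential Privacy

Two datasets of size $n$ are *neighbors* if they differ in at most one point. A randomized algorithm is *$\epsilon$-DP* if passing to a neighbor multiplies the probability of any output event by at most $e^\epsilon$. The *sensitivity* of a real statistic is its largest change between neighbors.

Let $\mathrm{Lap}(b)$ have density $e^{-|x|/b}/(2b)$. Adding $\mathrm{Lap}(\Delta/\epsilon)$ to a statistic of sensitivity at most $\Delta$ is $\epsilon$-DP, and so is any function of the result (Dwork et al., 2006).

## 3. MICr Mechanisms

### 3.1. Non-private MICr Statistic

Our main result is a new proof of consistency.

**Theorem 3.1.** *Let $\Pi$ be any distribution on $L$, let $c>0$, and let $D_n$ consist of $n$ i.i.d. draws from $\Pi$. If $B(n)\to\infty$ and $B(n)=o(n)$, then*

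$$\mathrm{MICr}(D_n,B(n))\longrightarrow\mathrm{MIC}^*(\Pi)$$

*almost surely, and hence in probability.*

LJA's theorem is convergence in probability for $\omega(1)\le B(n)=O(n^\alpha)$ with $\alpha\in(0,1/2)$. Theorem 3.1 also covers the customary choice $B(n)=n^{0.6}$. The distribution may be singular or have atoms. The complete proof is in Appendix A.

### 3.2. MICr-Lap Mechanism

MICr-Lap outputs $\mathrm{MICr}(D,B)+\mathrm{Lap}(\Delta/\epsilon)$, clipped to $[0,1]$. LJA take $\Delta=(4\log n+6)/n$. The next statement contains their Theorems 4.3, 4.4, and C.1.

**Theorem 3.2.** *The sensitivity of MICr on datasets of size $n$ is at most $(2\log n+4)/n$. With either this value of $\Delta$ or LJA's, MICr-Lap is $\epsilon$-DP. For fixed $\epsilon>0$, it converges in probability to $\mathrm{MIC}^*(\Pi)$ under the hypotheses of Theorem 3.1.*

The reason is that replacing one point moves mass $1/n$, whatever the grid. The proof is in Appendix B.

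### 3.3. MICr-Geom Mechanism

MICr-Geom perturbs the counts instead. Let $\rho=e^{-\epsilon/2}$. Each cell count of each master grid receives independent integer noise $Z$, with

$$\Pr(Z=z)=\frac{1-\rho}{1+\rho}\,\rho^{|z|},$$

and is then clipped to $[0,n]$. This is the truncated geometric mechanism of Ghosh et al. (2012). Each noisy matrix is normalized to have sum one. Definition 2.2 is then evaluated with $D|_G$ replaced by the distribution obtained by merging cells of the noisy master matrix.

**Theorem 3.3.** *Fix $c,\epsilon>0$, $\alpha\in(0,1/2)$, $B(n)=O(n^\alpha)$, and $0<a<1-2\alpha$. For all large $n$ and every dataset of $n$ points in $L$, with probability $1-O(n^{-2})$ the noise changes every entry with $k\ell\le B(n)$ by at most $(c/\epsilon)n^{-a}$. If also $B(n)\to\infty$, then MICr-Geom is a consistent estimator of* MIC\*.

This recovers LJA's Theorems 4.7 and D.4, and it is proved in Appendix C.1. We do not reprove their Theorem 4.6, which asserts that MICr-Geom is $\epsilon$-DP, because it is false as stated. Appendix C.2 gives a counterexample and a repair.

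## 4. Related Work

The closest works are LJA and the two papers on which its proof rests, Reshef et al. (2016) and Lazarsfeld and Johnson (2021). They already pass from total variation to mutual information, through Proposition 40 of Reshef et al., a version of our Lemma A.1 with unspecified constants. Reshef et al. also observed that refining the axis with more parts leaves the normalization unchanged, which we use in Lemma A.3.

The individual tools are not new. Our proof of Lemma A.1 is the mixture technique of Alicki and Fannes (2004) and Winter (2016), in the form given by Shirokov (2025, Lemma 2). Related coupling arguments appear in Zhang (2007) and Sason (2013). Controlling total variation through unions of cells is standard for histograms, and Lugosi and Nobel (1996) do so over families of partitions. Bai and Xie (2026) obtain error bounds of a similar form for a quantized information estimator along one nested sequence of partitions. The sensitivity of mutual information on a fixed table was determined by Zhang et al. (2017).

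Our contribution is the direct route: we count MICr's own grids and approximate a single population grid by one of them.

## 5. Discussion and Future Work

The argument extends to the original MIC statistic, which maximizes over all grids with at most $B$ cells, if (1) is replaced by the Vapnik–Chervonenkis inequality (Devroye et al., 1996, Theorem 12.5). For a class of sets that picks out at most $s$ subsets of any $n$ points, that inequality reads

$$\Pr\Bigl(\sup_A|D_n(A)-\Pi(A)|>t\Bigr)\le 8s\,e^{-nt^2/32}.$$

Unions of cells have $s\le B^2(n+1)^B2^B$: choose the shape of the grid, the position of each cut among the points, and the cells. So when $B\log n=o(n)$, Lemma A.1 shows that the sample and population suprema differ by $o(1)$ in probability. The population supremum tends to MIC\* as $B\to\infty$, by definition. Hence MIC is consistent for every $\alpha<1$, which Lazarsfeld and Johnson (2021) left open.

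Our repair of MICr-Geom is proved consistent only for $\alpha<1/3$. It would be useful to find a better way of sharing the privacy budget among the master grids.

# Appendices

## A. MICr Details

This appendix proves Theorem 3.1. We state three lemmas, deduce the theorem, and then prove the lemmas.

### A.1. MICr Consistency

Let $w(\delta)=2\delta\log(4/\delta)$, with $w(0)=0$. This function is continuous and increasing on $[0,1]$.

**Lemma A.1.** *For all $k,\ell\ge2$ and all distributions $p,q$ on $[k]\times[\ell]$,*

$$|I^\star(p)-I^\star(q)|\le w\bigl(d_{TV}(p,q)\bigr).$$

**Lemma A.2.** *Let $\delta_n=\max_{G\in\mathcal F_B}d_{TV}(D_n|_G,\Pi|_G)$. For every $t>0$,*

$$\Pr(\delta_n>t)\le e^{(c+2)B-2nt^2}.$$

**Lemma A.3.** *$\mathrm{MICr}(\Pi,B)\to\mathrm{MIC}^*(\Pi)$ as $B\to\infty$.*

*Proof (of Theorem 3.1).* Take $B=B(n)$. Since $\mathrm{MICr}(D_n,B)$ and $\mathrm{MICr}(\Pi,B)$ are maxima over the same grids, Lemma A.1 gives

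$$|\mathrm{MICr}(D_n,B)-\mathrm{MIC}^*(\Pi)|\le w(\delta_n)+|\mathrm{MICr}(\Pi,B)-\mathrm{MIC}^*(\Pi)|.$$

The last term tends to $0$ by Lemma A.3. As $B=o(n)$, the bound of Lemma A.2 is summable in $n$ for each $t>0$. By Borel–Cantelli, $\delta_n\to0$ almost surely, and so $w(\delta_n)\to0$ almost surely. ∎

### A.2. Proof of Lemma A.1

Let $\delta=d_{TV}(p,q)$. The cases $\delta=0$ and $\delta=1$ are immediate. Otherwise $r=\min\{p,q\}/(1-\delta)$ is a distribution, and there are distributions $u,v$ with

$$p=(1-\delta)r+\delta u,\qquad q=(1-\delta)r+\delta v.$$

Let $T$ be a bit with $\Pr(T=1)=\delta$. Draw $(U,V)$ from $r$ if $T=0$ and from $u$ if $T=1$, so that $(U,V)\sim p$. The chain rule expands $I(U;V,T)$ in two ways:

$$I(U;V)+I(U;T\mid V)=I(U;V\mid T)+I(U;T).$$

The second term on each side lies in $[0,H(T)]$, so the first terms differ by at most $H(T)$. That is,

$$|I(p)-(1-\delta)I(r)-\delta I(u)|\le H(T).$$

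The same holds with $q,v$ in place of $p,u$. Subtracting cancels $I(r)$, and dividing by $\log\min\{k,\ell\}\ge1$ gives

$$|I^\star(p)-I^\star(q)|\le\delta\,|I^\star(u)-I^\star(v)|+2H(T)\le\delta+2\delta\log(e/\delta)\le w(\delta).$$

The last two steps use $-(1-\delta)\ln(1-\delta)\le\delta$ and $\sqrt2\,e<4$. ∎

### A.3. Proof of Lemma A.2

A grid in $\mathcal F_B$ is determined by which axis is divided equally, the number $m\le B/2$ of parts on that axis, and a subset of the $\lceil cm\rceil-1\le cB/2$ available cuts on the other axis. Thus $|\mathcal F_B|\le B\,2^{cB/2}$.

Each grid has at most $2^B$ unions of cells, so there are at most $B\,2^{cB/2}\,2^B\le e^{(c+2)B}$ such sets $A$ in total. The quantity $\delta_n$ is the maximum of $D_n(A)-\Pi(A)$ over these sets. Apply (1) to each and take a union bound. ∎

### A.4. Proof of Lemma A.3

By definition, $0\le\mathrm{MICr}(\Pi,B)\le\mathrm{MIC}^*(\Pi)$. For the other direction, fix $\eta\in(0,1)$ and a grid $G=(P,Q)$ with $I(\Pi|_G)>0$. Restrict $G$ to $L$ and discard empty intervals. This cannot decrease $I^\star$, and at least two intervals remain on each axis. Let the resulting shape be $k\times\ell$. We treat $k\le\ell$; the other case follows by exchanging the axes.

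Every nonempty interval is an increasing union of nonempty compact intervals, possibly single points. We can therefore choose nonempty compact intervals $K_i\subseteq P_i$ and $J_j\subseteq Q_j$ such that

$$S=\Bigl(\bigcup_j J_j\Bigr)\times\Bigl(\bigcup_i K_i\Bigr)\quad\text{satisfies}\quad\Pi(S)\ge1-\eta.$$

On each axis, consecutive compact intervals are separated by an open gap of positive length. Choose $m>k$ so large that every gap on the $x$-axis contains a cut of $R_{L_x,m}$ and every gap on the $y$-axis contains a cut of $R_{L_y,\lceil cm\rceil}$.

Keeping one such cut in each gap gives a $k\times\ell$ grid $G'=(P',Q')$. Every point of $S$ has the same cell index in $G'$ as in $G$, so $d_{TV}(\Pi|_G,\Pi|_{G'})\le\eta$.

The grid $G''=(P',R_{L_x,m})$ belongs to $\mathcal R(k,m)$. It refines $G'$ and has the same normalization $\log k$. For every $B\ge km$, the data processing inequality and Lemma A.1 give

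$$\mathrm{MICr}(\Pi,B)\ge I^\star(\Pi|_{G''})\ge I^\star(\Pi|_{G'})\ge I^\star(\Pi|_G)-w(\eta).$$

Let $B\to\infty$, then let $\eta\to0$, and take the supremum over $G$. ∎

## B. MICr-Lap Details

*Proof (of Theorem 3.2).* Neighbors $D,D'$ satisfy $d_{TV}(D|_G,D'|_G)\le1/n$ for every grid $G$. By Lemma A.1,

$$|\mathrm{MICr}(D,B)-\mathrm{MICr}(D',B)|\le w(1/n)=\frac{2\log n+4}{n}.$$

Privacy follows from Section 2.3. Since MICr lies in $[0,1]$, clipping cannot increase the added error. That error thus has mean absolute value at most $\Delta/\epsilon\to0$, and Theorem 3.1 gives consistency. ∎

## C. MICr-Geom Details

### C.1. MICr-Geom Consistency

*Proof (of Theorem 3.3).* For $t=(8/\epsilon)\ln n$, summing the geometric tails gives $\Pr(|Z|>t)\le2\rho^t=2n^{-4}$. There are at most $B^2$ pairs $(k,\ell)$, and each master grid has at most $\lceil c\rceil B^2/4$ cells. This makes $O(n^2)$ noise variables, so with probability $1-O(n^{-2})$ all of them are at most $t$ in absolute value.

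Clipping only moves a noisy count toward the true count. On this event, every master count matrix $A$ and its noisy version $\widehat A$ therefore satisfy

$$\|\widehat A-A\|_1\le n\delta,\qquad\text{where }\ \delta=\frac{2\lceil c\rceil B^2\ln n}{\epsilon n}.\tag{2}$$

For large $n$ we have $\delta<1$, so the sum $\widehat n$ of the counts in $\widehat A$ is positive. The triangle inequality through $\widehat A/n$ gives

$$d_{TV}\bigl(\widehat A/\widehat n,\,A/n\bigr)\le\frac{|n-\widehat n|+\|\widehat A-A\|_1}{2n}\le\delta.$$

Merging cells does not increase total variation. By Lemma A.1, every entry changes by at most $w(\delta)=O(n^{2\alpha-1}\log^2n)$, which is below $(c/\epsilon)n^{-a}$ for large $n$. The maximum of the entries obeys the same bound, so consistency follows from Theorem 3.1. ∎

### C.2. MICr-Geom Privacy

Each noisy master matrix is $\epsilon$-DP, but the output depends on all of them, and their privacy losses can accumulate.

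For a counterexample, take $L=[0,1]^2$, $c=2$, and $B=6$. The three master grids have shapes $4\times2$, $6\times3$, and $3\times6$, with 44 cells in total. Each noise variable is nonzero with probability at most $2\rho$. Consider the neighbors

$$D=((0,0),(0,0)),\qquad D'=((0,0),(1,1)).$$

On $D$, the output is $0$ whenever all the noise vanishes, which has probability at least $1-88\rho$. On $D'$, any unperturbed master matrix yields an entry equal to $1$. An output of $0$ then requires all three matrices to be perturbed, which has probability at most $(36\rho)^3$. Since $e^\epsilon=\rho^{-2}$, being $\epsilon$-DP would force $1-88\rho\le36^3\rho$. This fails for all sufficiently large $\epsilon$.

To repair the mechanism, draw one noisy matrix for each of the at most $B$ distinct master grids, using $\epsilon/B$ in place of $\epsilon$. Neighbors differ in at most $2B$ counts, each by one, and each such count changes the likelihood by a factor of at most $e^{\epsilon/(2B)}$. The modified mechanism is therefore $\epsilon$-DP. In (2), $B^2$ becomes $B^3$, so it is consistent when $B(n)\to\infty$ and $B(n)=O(n^\alpha)$ with $\alpha<1/3$.
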